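# The Log-Barrier Function near Nonisolated Solutions and Unbounded Multiplier Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright and Orban described the central path of a nonconvex nonlinear program near an isolated solution that satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ). We relax both restrictions for programs with $C^\infty$ data. The solutions may form a compact piece of a manifold, provided that quadratic growth holds, multipliers exist, and the strongly and weakly active sets and the rank of the strongly active gradients are constant along it. For an isolated solution, this requires only a multiplier and quadratic growth. From first and second derivatives we construct a limit function with three properties. First, the minimizers of the barrier function over a neighborhood of the solution set have bounded multiplier estimates if and only if its domain is nonempty, a condition strictly weaker than MFCQ. Second, stationary points with bounded estimates accumulate, after rescaling, only at its critical points. Third, each nondegenerate critical point generates exactly one path, which is smooth in the square root of the barrier parameter. Under MFCQ, strict complementarity, and a second-order condition normal to the solution set, these paths are smooth in the parameter itself. Their limits are then critical points of an explicit primal-dual potential, and need not be analytic centers of the solution set.

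## 1. Introduction

Consider the nonlinear program

$$\min f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

in which $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$ are smooth but not necessarily convex or concave, and its barrier function

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x). \tag{1.2}$$

A strictly feasible point $x$ is stationary for $P(\cdot;\mu)$ when

$$\nabla f(x)=\sum_{i=1}^m\lambda_i\nabla c_i(x),\qquad \lambda_i=\mu/c_i(x). \tag{1.3}$$

We call the $\lambda_i$ the *multiplier estimates*.

Wright and Orban [19, Theorems 3.1–3.3] studied (1.3) near a solution $x^*$ at which MFCQ and strict complementarity hold and every multiplier satisfies the second-order sufficient condition. They proved that for small $\mu$ there is exactly one local minimizer near $x^*$, that it has the form $x^*+\mu\zeta+O(\mu^2)$, and that its multiplier estimates tend to the analytic center of the multiplier set. Their hypotheses force the solution to be isolated and the multiplier set to be bounded. The first property fails when a continuous symmetry moves the solution. The second fails, for example, when two constraint surfaces touch with opposite normals.

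This paper develops a theory that needs neither property. Our standing hypothesis is Assumption 2.1, which is summarized in the abstract. In Section 3 we show that a single explicit function $\psi$ governs the stationary points with bounded multiplier estimates (Theorem 3.1), and we identify the exact condition under which such points exist (Theorem 3.2). Each nondegenerate critical point of $\psi$ gives one smooth path (Theorem 3.3), and nondegeneracy is generic (Proposition 3.1). Given nondegeneracy, these paths contain every nearby stationary point if MFCQ holds, and every nearby local minimizer if a weaker index condition holds (Theorem 3.4).

Section 4 makes two cases explicit. Theorem 4.1 assumes MFCQ, strict complementarity, and positive curvature normal to the solution set. It extends the existence, uniqueness, and direction-of-approach results of [19] to solution sets of any dimension, and for smooth data it reduces to them in dimension zero. Theorem 4.2 treats a class of problems whose multiplier set is a half-line, and finds exactly two paths of local minimizers.

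The classical theory, with independent active gradients, is due to Fiacco and McCormick [10]. Grossmann, Klatte, and Kummer [11] gave direct proofs and Lipschitz estimates under MFCQ, strict complementarity, and a second-order condition. Okuno [17] carried the theorem of [19] over to nonlinear semidefinite programs. In both works the solution is isolated and the multiplier set is bounded. Nonunique primal solutions have been studied for linear and convex programs; see Adler and Monteiro [1], Auslender, Cominetti, and Haddou [5], and McCormick and Witzgall [15]. There the multiplier set is the same at every solution. In our setting it varies, and this variation affects the limit.

Less is known without MFCQ. El Afia et al. [9] examine barrier trajectories when no multiplier exists. Haeser, Hinder, and Ye [13] obtain bounded multipliers for infeasible methods, which relax the constraints at the rate $\mu$. Basu and Mohammad-Nezhad [6] give conditions for the existence, convergence, and reparametrized smoothness of paths for polynomial and definable data, using real algebraic geometry. To our knowledge, none of these works contains the limit function or the criterion of Theorem 3.2. Our claims of novelty concern the cases in which the solution is not isolated or MFCQ fails.

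Several tools are borrowed. Parabolic arcs $p+ty+t^2z$ and second-order variants of MFCQ go back to Ben-Tal [7], and such arcs are standard in perturbation analysis [8]. Anitescu [3] showed that quadratic growth, with MFCQ, suffices to isolate stationary points. Reducing a perturbed problem to a function on a critical manifold is a familiar device [2]. Our index condition is modeled on those of Arutyunov [4].

## 2. Assumptions, Notation, and Basic Results

### 2.1. Assumptions

Partition $\{1,\dots,m\}$ into three sets $\mathcal B$, $\mathcal W$, and $\mathcal I$, to be thought of as the strongly active, weakly active, and remaining constraints. Put $\mathcal A=\mathcal B\cup\mathcal W$ and

$$\Lambda(p)=\Big\{\lambda\ge0:\ \lambda_{\mathcal I}=0,\ \nabla f(p)=\sum_i\lambda_i\nabla c_i(p)\Big\},\qquad H(p,\lambda)=\nabla^2f(p)-\sum_i\lambda_i\nabla^2c_i(p).$$

**Assumption 2.1.** *There is an embedded $C^\infty$ submanifold $\mathcal M\subset\mathbf R^n$, near which $f$ and $c$ are $C^\infty$, with the following properties.*

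*(a) On $\mathcal M$, $f$ has a constant value $f^*$ and $c_{\mathcal A}=0$. The set $\mathcal S=\{p\in\mathcal M: c_{\mathcal I}(p)\ge0\}$ is nonempty and compact. At each $p\in\mathcal S$ there is a vector $u$ tangent to $\mathcal M$ such that $\nabla c_i(p)^Tu>0$ for all $i\in\mathcal I$ with $c_i(p)=0$.*

*(b) There is $\eta>0$ such that $f(x)-f^*\ge\eta\operatorname{dist}(x,\mathcal M)^2$ for all $x$ near $\mathcal S$ with $c_{\mathcal A}(x)\ge0$.*

*(c) For each $p\in\mathcal M$, the set $\Lambda(p)$ is nonempty, and $\mathcal B$ is the set of indices that are positive in some member of $\Lambda(p)$. The rank of $\{\nabla c_i(p)\}_{i\in\mathcal B}$ is constant on $\mathcal M$.*

Thus $\mathcal S$ is a set of local solutions, possibly with a boundary and corners. By (a), the set $\mathcal S^\circ=\{p\in\mathcal M:c_{\mathcal I}(p)>0\}$ is nonempty. Strict complementarity corresponds to $\mathcal W=\emptyset$.

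Part (c) places no restriction on the rank away from $\mathcal M$. In particular, **if $\mathcal M=\{x^*\}$, Assumption 2.1 asks of the solution only that a multiplier exist and that quadratic growth hold.** For smooth data, the hypotheses of [19] imply these two conditions.

An *abnormal multiplier* at a feasible point $p$ is a vector $r$ with

$$r\ge0,\qquad r\ne0,\qquad r^Tc(p)=0,\qquad \sum_ir_i\nabla c_i(p)=0. \tag{2.1}$$

By Gordan's theorem, MFCQ holds at $p$ exactly when there is no such vector.

Let $N(p)$ be the common null space of the active gradients, and let $\delta(p)$ be the number of active constraints minus the rank of their gradients. We say that the *index condition* holds if, for every $p\in\mathcal S$ and every abnormal multiplier $r$ at $p$, the form $\sum_ir_i\nabla^2c_i(p)$ has more than $\delta(p)$ positive eigenvalues on $N(p)$. It is vacuously true if MFCQ holds on $\mathcal S$. Neither condition is assumed unless we say so.

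### 2.2. Notation

For $p\in\mathcal M$, let $T_p$ be the tangent space and let $Z_p=\operatorname{span}\{\nabla c_i(p):i\in\mathcal B\}$. Since $c_{\mathcal A}=0$ on $\mathcal M$, the gradients $\nabla c_i(p)$, $i\in\mathcal A$, are orthogonal to $T_p$. Define $Y_p$ by the orthogonal decomposition

$$\mathbf R^n=T_p\oplus Y_p\oplus Z_p.$$

By (c), these spaces depend smoothly on $p$, and $\nabla f(p)\in Z_p$.

Fix a compact neighborhood $U$ of $\mathcal S$, small enough that (b) holds on it and that it lies in a tubular neighborhood of $\mathcal M$. Each $x\in U$ then has a unique nearest point $p\in\mathcal M$, and we write

$$x=p+x_Y+x_Z,\quad x_Y\in Y_p,\quad x_Z\in Z_p,\qquad \rho=\|x-p\|,\qquad \Delta=f(x)-f^*.$$

The points $p$ that arise form a compact subset of $\mathcal M$.

A *barrier sequence* consists of numbers $\mu_k\downarrow0$ and stationary points $x^k$ of $P(\cdot;\mu_k)$ with $\operatorname{dist}(x^k,\mathcal S)\to0$. It is *dually bounded* if its multiplier estimates $\lambda^k$ are bounded. A critical point is *nondegenerate* if its Hessian is nonsingular, and its *index* is the number of negative eigenvalues of the Hessian.

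### 2.3. Basic Results

Assumption 2.1 is in force throughout this subsection.

**Lemma 2.1.** *There are smooth maps $p\mapsto\lambda^\circ(p)\in\Lambda(p)$ and $p\mapsto v(p)\in Y_p$ on $\mathcal M$ such that $\lambda^\circ_i(p)>0$ for $i\in\mathcal B$ and $\nabla c_i(p)^Tv(p)>0$ for $i\in\mathcal W$.*

*Proof.* The requirements are convex, so by a partition of unity it suffices to construct both maps near a given point $p_0$.

By convexity of $\Lambda(p_0)$, it has a member that is positive on $\mathcal B$. Project the $\mathcal B$-part of this member onto the solution set of $\sum_{i\in\mathcal B}\lambda_i\nabla c_i(p)=\nabla f(p)$. This linear system is consistent and has constant rank. The projection is therefore smooth in $p$, and it is positive near $p_0$.

Suppose that no suitable $v(p_0)$ exists. Gordan's theorem gives a nonzero $\gamma\in\mathbf R^{\mathcal W}$, $\gamma\ge0$, such that $\sum_{\mathcal W}\gamma_i\nabla c_i(p_0)$ is orthogonal to $Y_{p_0}$. This vector is also orthogonal to $T_{p_0}$, so it equals $\sum_{\mathcal B}\beta_i\nabla c_i(p_0)$ for some $\beta$. Adding a small positive multiple of $(-\beta,\gamma)$ to $\lambda^\circ(p_0)$ produces a member of $\Lambda(p_0)$ with a positive entry in $\mathcal W$, contrary to (c). Hence $v(p_0)$ exists, and its projection onto $Y_p$ serves near $p_0$. ∎

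**Lemma 2.2.** *There is a constant $C$ such that every $x\in U$ with $c_{\mathcal A}(x)\ge0$ satisfies*

$$\rho^2+\|x_Z\|\le C\Delta,\qquad c_i(x)\le C\Delta\ \ (i\in\mathcal B),\qquad c_i(x)\le C\Delta^{1/2}\ \ (i\in\mathcal W).$$

*Proof.* Part (b) gives $\rho^2=O(\Delta)$, and hence the bound for $\mathcal W$. Taylor expansion at $p$ gives $\sum_{\mathcal B}\lambda_i^\circ(p)c_i(x)=\Delta+O(\rho^2)$. The terms on the left are nonnegative and the weights are bounded away from zero, which proves the bound for $\mathcal B$. Finally,

$$\nabla c_i(p)^Tx_Z=c_i(x)+O(\rho^2)=O(\Delta),\qquad i\in\mathcal B.$$

These gradients span $Z_p$ and have constant rank, so $\|x_Z\|=O(\Delta)$. ∎

**Lemma 2.3.** *If MFCQ holds on $\mathcal S$, every barrier sequence is dually bounded. If the index condition holds, every barrier sequence of local minimizers is dually bounded.*

*Proof.* Suppose that, along a subsequence, $\|\lambda^k\|\to\infty$, $x^k\to p\in\mathcal S$, and $\lambda^k/\|\lambda^k\|\to r$. Dividing (1.3) by $\|\lambda^k\|$ shows that $r$ satisfies (2.1). This proves the first claim, as in [19, Lemma 2.2].

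For the second, let $q$ be the number of constraints active at $p$. The gradients of these constraints at $x^k$ annihilate a subspace $N_k$ of dimension $\max(n-q,0)$. Along a further subsequence, $N_k$ converges to a subspace $N_\infty$ of $N(p)$ with codimension at most $\delta(p)$. We have

$$P_{xx}(x^k;\mu_k)=H(x^k,\lambda^k)+\sum_i\frac{\mu_k}{c_i(x^k)^2}\nabla c_i(x^k)\nabla c_i(x^k)^T,$$

and the last sum is $O(\mu_k)$ on $N_k$. If each $x^k$ is a local minimizer, division by $\|\lambda^k\|$ shows that $\sum_ir_i\nabla^2c_i(p)$ is negative semidefinite on $N_\infty$. It then has at most $\delta(p)$ positive eigenvalues on $N(p)$, violating the index condition. ∎

## 3. Behavior of the Barrier Function near the Solution Set

We first rescale the barrier function so that it has a smooth limit as $\mu\downarrow0$. We then show that the rescaled stationary points remain in a compact set, and deduce existence and uniqueness. Assumption 2.1 is a hypothesis of every result in this section.

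### 3.1. Motivation: The Limit Problem

Lemma 2.2 suggests that when $\Delta$ has order $\mu$, the components $x_Y$ and $x_Z$ should be measured in units of $\sqrt\mu$ and $\mu$. Accordingly, set $\mu=t^2$ and

$$X_t(w)=p+ty+t^2z,\qquad w=(p,y,z),\quad p\in\mathcal M,\quad y\in Y_p,\quad z\in Z_p.$$

For $t>0$, $w$ is a smooth coordinate on the tubular neighborhood. For a barrier sequence, we write $t_k=\sqrt{\mu_k}$ and $x^k=X_{t_k}(w^k)$, where $w^k=(p^k,y^k,z^k)$.

Let $\nu_i=2,1,0$ for $i\in\mathcal B,\mathcal W,\mathcal I$, respectively, and let $\nu=\sum_i\nu_i=2|\mathcal B|+|\mathcal W|$. Define

$$\varphi(t,w)=\frac{f(X_t(w))-f^*}{t^2},\qquad \sigma_i(t,w)=\frac{c_i(X_t(w))}{t^{\nu_i}}.$$

By Taylor's formula with integral remainder, these functions extend to $C^\infty$ functions of $(t,w)$ across $t=0$, where

$$\varphi(0,w)=\nabla f(p)^Tz+\tfrac12y^T\nabla^2f(p)y,\qquad
\sigma_i(0,w)=\begin{cases}\nabla c_i(p)^Tz+\tfrac12y^T\nabla^2c_i(p)y,&i\in\mathcal B,\\ \nabla c_i(p)^Ty,&i\in\mathcal W,\\ c_i(p),&i\in\mathcal I.\end{cases}$$

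The function $\Psi=\varphi-\sum_i\log\sigma_i$ is smooth wherever $\sigma>0$, and for $t>0$,

$$P(X_t(w);t^2)=f^*-\nu t^2\log t+t^2\Psi(t,w),\qquad \lambda_i=\frac{t^{2-\nu_i}}{\sigma_i(t,w)}. \tag{3.1}$$

Stationary points of $P(\cdot;t^2)$ thus correspond to critical points of $\Psi(t,\cdot)$, with the same index and nullity. Let $\Omega=\{w:\sigma(0,w)>0\}$ be the domain of $\Psi(0,\cdot)$.

The variable $z$ can be eliminated. Let $\mathcal D$ be the set of pairs $(p,y)$, with $p\in\mathcal S^\circ$ and $y\in Y_p$, such that

$$\nabla c_i(p)^Ty>0\ \ (i\in\mathcal W),\qquad \sum_ir_i\,y^T\nabla^2c_i(p)y>0\ \text{ for every abnormal multiplier } r \text{ at } p. \tag{3.2}$$

If MFCQ holds at some $p\in\mathcal S^\circ$, then $(p,v(p))\in\mathcal D$. On $\mathcal D$, define the *limit function*

$$\psi(p,y)=\max_{\lambda\in\Lambda(p)}\Big\{\tfrac12y^TH(p,\lambda)y+\sum_{i\in\mathcal B}\log\lambda_i\Big\}-\sum_{i\in\mathcal W}\log\big(\nabla c_i(p)^Ty\big)-\sum_{i\in\mathcal I}\log c_i(p). \tag{3.3}$$

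**Lemma 3.1.** *The maximum in (3.3) is attained at a unique point $\lambda(p,y)$, and $\psi$ and $\lambda(\cdot,\cdot)$ are smooth on $\mathcal D$. The projection $(p,y,z)\mapsto(p,y)$ maps $\Omega$ onto $\mathcal D$. It maps the critical points of $\Psi(0,\cdot)$ bijectively onto those of $\psi$, preserving index and nullity, and it maps minimizers to minimizers. At a critical point $w$, we have $\lambda_i(p,y)=1/\sigma_i(0,w)$ for $i\in\mathcal B$ and $\Psi(0,w)=\psi(p,y)+|\mathcal B|$.*

*Proof.* An abnormal multiplier $r$ at $p\in\mathcal S^\circ$ is supported on $\mathcal B$, because $\lambda^\circ(p)+r\in\Lambda(p)$. By Motzkin's theorem of the alternative, the second condition in (3.2) is therefore equivalent to the existence of $z$ with $\sigma_{\mathcal B}(0,p,y,z)>0$. Hence $\Omega$ projects onto $\mathcal D$.

For every $\lambda\in\Lambda(p)$,

$$\varphi(0,w)=\sum_{i\in\mathcal B}\lambda_i\sigma_i(0,w)+\tfrac12y^TH(p,\lambda)y. \tag{3.4}$$

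The map $z\mapsto\sigma_{\mathcal B}(0,p,y,z)$ is affine and injective on $Z_p$. Taking $\lambda=\lambda^\circ(p)$ in (3.4), we see that $\Psi(0,p,y,\cdot)$ has compact sublevel sets and a positive definite Hessian. It has a unique stationary point $z(p,y)$, which is its minimizer and is smooth in $(p,y)$.

Stationarity in $z$ says that the numbers $1/\sigma_i$, $i\in\mathcal B$, extended by zeros, form a member of $\Lambda(p)$. Now apply to (3.4) the inequality $\lambda_i\sigma_i-\log\sigma_i\ge1+\log\lambda_i$, in which equality holds only for $\lambda_i=1/\sigma_i$. It shows that this member is the unique maximizer in (3.3), and that

$$\Psi(0,p,y,z(p,y))=\psi(p,y)+|\mathcal B|.$$

At a critical point, the Hessian of $\psi$ is the Schur complement of the positive definite $z$-block in the Hessian of $\Psi(0,\cdot)$. The remaining claims follow. ∎

We may regard $\lambda(p,y)$ as an analytic center tilted by curvature. It exists even when $\Lambda(p)$ is unbounded and has no ordinary analytic center. When $\mathcal W=\emptyset$, differentiation of $\Psi(0,\cdot)$ gives

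$$D_y\psi(p,y)\,d=d^TH(p,\lambda(p,y))\,y,\qquad d\in Y_p. \tag{3.5}$$

### 3.2. Location of the Stationary Points

The next theorem contains the main estimate. Its proof tests (1.3) against three vectors: one that isolates $\mathcal W$, one that isolates $\mathcal I$, and the generator of the rescaling.

**Theorem 3.1.** *Every dually bounded barrier sequence satisfies*

$$f(x^k)-f^*=\big(|\mathcal B|+\tfrac12|\mathcal W|\big)\mu_k+o(\mu_k),\qquad \operatorname{dist}(x^k,\mathcal S)=O(\sqrt{\mu_k}).$$

*Each subsequence has a further subsequence along which $w^k$ converges to a critical point $(\bar p,\bar y,\bar z)\in\Omega$ of $\Psi(0,\cdot)$. The pair $(\bar p,\bar y)$ is then a critical point of $\psi$, and $\lambda^k\to\lambda(\bar p,\bar y)$ along this subsequence. If the $x^k$ are local minimizers, the Hessian of $\psi$ at $(\bar p,\bar y)$ is positive semidefinite.*

*Proof.* It suffices to treat a subsequence with $x^k\to\bar p\in\mathcal S$. We omit the index $k$. The quantities $\rho$, $\Delta$, and $\mu$ tend to zero, $\lambda=O(1)$, and $\rho^2+\|x_Z\|=O(\Delta)$ by Lemma 2.2. Let $\mathcal G$ be the collection of functions $f-f^*$ and $c_i$, $i\in\mathcal B$. Each $g\in\mathcal G$ vanishes on $\mathcal M$ and has $\nabla g(p)\in Z_p$.

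*Step 1.* Multiply (1.3) by $v(p)$. For $g\in\mathcal G$ we have $\nabla g(x)^Tv(p)=O(\rho)$, whereas for $i\in\mathcal W$ the numbers $\nabla c_i(x)^Tv(p)$ are bounded below by a positive constant. Hence

$$\|\lambda_{\mathcal W}\|=O(\rho+\|\lambda_{\mathcal I}\|). \tag{3.6}$$

*Step 2.* Choose smooth orthonormal frames for $Y_p$ and $Z_p$ near $\bar p$, and let $a$ and $b$ be the coordinates of $x_Y$ and $x_Z$ in these frames. Extend the vector $u$ of Assumption 2.1(a) at $\bar p$ to a smooth tangent field on $\mathcal M$. Let $\xi=u(p)+O(\rho)$ be the velocity of $x$ when $p$ moves along this field with $a$ and $b$ fixed.

In the coordinates $(p,a,b)$, each $g\in\mathcal G$ vanishes together with its $a$-gradient at $(p,0,0)$, for every $p$. The same is then true of its derivative along the field. Therefore

$$\nabla g(x)^T\xi=O(\|a\|^2+\|b\|)=O(\Delta),\qquad g\in\mathcal G.$$

Similarly, $\nabla c_i(x)^T\xi=O(\rho)$ for $i\in\mathcal W$. For $i\in\mathcal I$, either $c_i(\bar p)>0$, in which case $\lambda_i=O(\mu)$, or else $\nabla c_i(x)^T\xi$ is bounded below by a positive constant. Multiplying (1.3) by $\xi$ gives

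$$\|\lambda_{\mathcal I}\|=O(\Delta+\mu+\rho\|\lambda_{\mathcal W}\|).$$

Substitute (3.6) and absorb the term $\rho\|\lambda_{\mathcal I}\|$ on the left. The result is

$$\|\lambda_{\mathcal I}\|=O(\Delta+\mu),\qquad \|\lambda_{\mathcal W}\|=O(\rho+\Delta+\mu). \tag{3.7}$$

*Step 3.* Let $e=x_Y+2x_Z$. For $g\in\mathcal G$, both $\nabla g(x)^Te$ and $2g(x)$ are equal to

$$2\nabla g(p)^Tx_Z+x_Y^T\nabla^2g(p)x_Y+O(\rho\|x_Z\|+\rho^3).$$

Thus $\nabla g(x)^Te=2g(x)+O(\rho\Delta)$. In addition, $\nabla c_i(x)^Te=c_i(x)+O(\Delta)$ for $i\in\mathcal W$, and $\nabla c_i(x)^Te=O(\rho)$ for $i\in\mathcal I$. Multiply (1.3) by $e$, and use $\lambda_ic_i(x)=\mu$ and (3.7), to obtain

$$2\Delta=\nu\mu+O\big(\rho\Delta+\|\lambda_{\mathcal W}\|\Delta+\rho\|\lambda_{\mathcal I}\|\big)=\nu\mu+o(\Delta+\mu).$$

It follows that $\Delta/\mu\to\nu/2$.

*Step 4.* Lemma 2.2 now shows that $y$ and $z$ are bounded, and (3.7) gives $\lambda_i=O(t^{2-\nu_i})$ for every $i$. By (3.1), each $\sigma_i(t,w)$ is bounded away from zero. A subsequence of $w$ therefore converges to a point $\bar w\in\Omega$. In particular $p\in\mathcal S^\circ$ eventually, so $\operatorname{dist}(x,\mathcal S)\le\rho=O(\sqrt\mu)$.

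Since $\Psi$ is smooth near $(0,\bar w)$, the first-order condition passes to the limit, as does the second-order condition for local minimizers. Lemma 3.1 and (3.1) complete the proof. ∎

### 3.3. Existence of Minimizers

We can now identify the condition that takes the place of MFCQ.

**Theorem 3.2.** *The following statements are equivalent.*

*(i) The set $\mathcal D$ is nonempty.*

*(ii) There is a dually bounded barrier sequence.*

*(iii) For all small $\mu$, $P(\cdot;\mu)$ attains its minimum over the strictly feasible points of $U$. The minimizers are stationary points, they approach $\mathcal S$ as $\mu\downarrow0$, and their multiplier estimates remain bounded.*

*When these statements hold, $\psi$ attains its minimum, the coordinates $(p,y)$ of the minimizers in (iii) approach $\arg\min\psi$, and*

$$\min_UP(\cdot;\mu)=f^*+\tfrac\nu2\,\mu\log(1/\mu)+\mu\big(|\mathcal B|+\min\psi\big)+O(\mu^{3/2}). \tag{3.8}$$

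*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.1. Assume (i).

Let $X_t(w)\in U$ be strictly feasible, and abbreviate $\varphi=\varphi(t,w)\ge0$. By Lemma 2.2, there is a constant $C$, independent of $t>0$, such that

$$\|y\|^2+\|z\|\le C\varphi,\qquad \sigma_i(t,w)\le C(1+\varphi)\quad\text{for all } i.$$

Consequently, for every $j$,

$$\Psi(t,w)\ge\varphi-m\log\big(C(1+\varphi)\big),\qquad \Psi(t,w)\ge\varphi-(m-1)\log\big(C(1+\varphi)\big)-\log\sigma_j(t,w).$$

Suppose that $\Psi(t,w)\le\alpha$. The first inequality bounds $\varphi$, and hence $y$ and $z$. The second then bounds each $\sigma_j(t,w)$ away from zero. Since $\sigma(t,w)=\sigma(0,w)+O(t)$ on compact sets, there is a compact set $K_\alpha\subset\Omega$ that contains all such $w$ for all small $t$.

Choose $w_0\in\Omega$ and $\alpha=\Psi(0,w_0)+1$. For small $t$, the corresponding sublevel set of $P(\cdot;t^2)$ in $U$ contains $X_t(w_0)$, and it is compact because the constraints are bounded away from zero on it. Hence minimizers $X_t(w_t)$ exist, with $w_t\in K_\alpha$. They lie within $O(t)$ of $\mathcal S$, so they are interior to $U$ and stationary. Their multiplier estimates are bounded by (3.1). This proves (iii).

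For each fixed $w\in\Omega$,

$$\Psi(0,w_t)\le\Psi(t,w_t)+O(t)\le\Psi(t,w)+O(t)\le\Psi(0,w)+O(t).$$

Every limit point of $w_t$ therefore minimizes $\Psi(0,\cdot)$. Taking $w$ to be such a minimizer gives $\Psi(t,w_t)=\min\Psi(0,\cdot)+O(t)$. Now use (3.1) and Lemma 3.1. ∎

### 3.4. Uniqueness and Smoothness of the Paths

**Theorem 3.3.** *Let $(\bar p,\bar y)$ be a nondegenerate critical point of $\psi$ with index $j$. For small $\mu>0$ there is a stationary point $x(\mu)$ of $P(\cdot;\mu)$, with multiplier estimate $\lambda(\mu)$, that has the following properties.*

*(a) The point $x(\mu)$ is nondegenerate with index $j$.*

*(b) The functions $x(\mu)$ and $\lambda(\mu)$ are $C^\infty$ in $\sqrt\mu$ up to $\mu=0$. For some $u\in T_{\bar p}$,*

$$x(\mu)=\bar p+\sqrt\mu\,(\bar y+u)+O(\mu),\qquad \lambda(\mu)=\lambda(\bar p,\bar y)+O(\sqrt\mu).$$

*(c) Every dually bounded barrier sequence with $(p^k,y^k)\to(\bar p,\bar y)$ satisfies $x^k=x(\mu_k)$ for all large $k$.*

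*(d) If $\mathcal M$ is a single point, there is $\chi>0$ such that, for all small $\mu$, Newton's method for $P(\cdot;\mu)$ converges quadratically to $x(\mu)$ from every point $x(\mu)+d_Y+d_Z$ with $d_Y\in Y_{\bar p}$, $d_Z\in Z_{\bar p}$, $\|d_Y\|\le\chi\sqrt\mu$, and $\|d_Z\|\le\chi\mu$.*

*Proof.* Let $\bar w$ be the nondegenerate critical point of $\Psi(0,\cdot)$ that lies over $(\bar p,\bar y)$. The implicit function theorem gives a smooth curve $w(t)$, defined for small $|t|$, such that $w(0)=\bar w$ and $w(t)$ is the only critical point of $\Psi(t,\cdot)$ in a fixed neighborhood of $\bar w$. It is nondegenerate with index $j$. Put $x(t^2)=X_t(w(t))$. Parts (a) and (b) follow from (3.1), with $u$ the derivative at $t=0$ of the $p$-component of $w(t)$.

In (c), Theorem 3.1 and Lemma 3.1 force $w^k\to\bar w$. Hence $w^k=w(t_k)$ for large $k$.

In (d), the map $X_t$ is affine, so it carries the Newton iterates for $\Psi(t,\cdot)$ to those for $P(\cdot;t^2)$. Near $\bar w$, the Hessians of $\Psi(t,\cdot)$ are Lipschitz continuous and have bounded inverses, uniformly in $t$. Newton's method therefore converges quadratically in a ball about $w(t)$ whose radius does not depend on $t$. ∎

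The next result says when these paths account for everything.

**Theorem 3.4.** *(a) Suppose that the index condition holds and that every critical point of $\psi$ with positive semidefinite Hessian is nondegenerate. Then there are finitely many such points. In some neighborhood of $\mathcal S$, for all small $\mu$, the local minimizers of $P(\cdot;\mu)$ are exactly the corresponding points $x(\mu)$, and these are distinct.*

*(b) Suppose that MFCQ holds on $\mathcal S$ and that every critical point of $\psi$ is nondegenerate. Then the same conclusions hold for all critical points of $\psi$ and all stationary points of $P(\cdot;\mu)$.*

*Proof.* We prove (a). The proof of (b) is identical, except that it uses the first half of Lemma 2.3.

Suppose that $\Psi(0,\cdot)$ has infinitely many distinct critical points $\bar w_k$ with positive semidefinite Hessian. On the path belonging to $\bar w_k$, select a parameter $\mu_k$ so small that the resulting points form a barrier sequence of local minimizers with $\|w^k-\bar w_k\|\le1/k$. By Lemma 2.3 and Theorem 3.1, the $\bar w_k$ accumulate at a critical point with positive semidefinite Hessian. That point is nondegenerate and hence isolated, a contradiction.

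The finitely many paths consist of local minimizers by Theorem 3.3(a). They are distinct because $w$ is a coordinate. If they did not contain all nearby local minimizers for all small $\mu$, some barrier sequence of local minimizers would avoid them. This contradicts Lemma 2.3, Theorem 3.1, and Theorem 3.3(c). ∎

Nondegeneracy can be obtained by an arbitrarily small perturbation that preserves both the feasible set and $\mathcal S$.

**Proposition 3.1.** *Given $h\in\mathbf R^n$ and a symmetric matrix $E$ with $\|E\|<2\eta$, replace $c_1(x)$ by $\exp(h^Tx)\,c_1(x)$. Replace $f(x)$, near $\mathcal S$, by $f(x)+\tfrac12(x-p)^TE(x-p)$, where $p$ is the point of $\mathcal M$ nearest to $x$. Assumption 2.1 continues to hold, and $\mathcal D$, MFCQ, and the index condition are unaffected. For almost every such pair $(h,E)$, all critical points of the new limit function are nondegenerate.*

*Proof.* The change in $f$ is at most $\tfrac12\|E\|\rho^2$, and its gradient vanishes on $\mathcal M$. Where $c_1=0$, the gradient of $c_1$ is multiplied by a positive factor, as is its Hessian on the null space of that gradient. This proves the claims about the hypotheses. The new limit function is

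$$\psi(p,y)-h^Tp+\tfrac12y^TEy.$$

At a point with $y\neq0$, the differential of the added terms depends linearly on $(h,E)$ and ranges over the whole cotangent space. Indeed, $E$ produces any derivative along $Y_p$, and $h$ produces any covector that vanishes along $Y_p$. By the parametric transversality theorem [12, Section 2.3], all critical points with $y\ne0$ are nondegenerate for almost every $(h,E)$.

Points with $y=0$ belong to $\mathcal D$ only if $\mathcal W=\emptyset$, in which case $\psi$ is even in $y$. At such a critical point the Hessian has two diagonal blocks. The first is the Hessian of $\psi(p,0)-h^Tp$. The second is the restriction of $E$ to $Y_p$ plus a form that does not depend on $E$.

For almost every $h$, the function $\psi(p,0)-h^Tp$ has only nondegenerate critical points [12, Section 1.7], and hence only countably many. At each of them the second block is nonsingular for almost every $E$. Fubini's theorem finishes the proof. ∎

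## 4. Relaxing Isolation and the Constraint Qualification

We now remove the two restrictions of [19] one at a time, and solve the limit problem in each case.

### 4.1. Nonisolated Solutions

Suppose that $\mathcal W=\emptyset$ and that MFCQ holds on $\mathcal S$. For $p\in\mathcal S^\circ$, the multiplier $\bar\lambda(p)=\lambda(p,0)$ is the analytic center of $\Lambda(p)$. Define the smooth function

$$V(p)=\psi(p,0)=\sum_{i\in\mathcal B}\log\bar\lambda_i(p)-\sum_{i\in\mathcal I}\log c_i(p),\qquad p\in\mathcal S^\circ. \tag{4.1}$$

**Theorem 4.1.** *Suppose that Assumption 2.1 holds with $\mathcal W=\emptyset$, that MFCQ holds on $\mathcal S$, and that $H(p,\bar\lambda(p))$ is positive definite on $Y_p$ for every $p\in\mathcal S^\circ$.*

*(a) If a barrier sequence converges to $\bar p$, then $\bar p\in\mathcal S^\circ$, $\bar p$ is a critical point of $V$, and $\lambda^k\to\bar\lambda(\bar p)$. The minimizers of $P(\cdot;\mu)$ over $U$ approach $\arg\min V$.*

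*(b) Let $\bar p$ be a nondegenerate critical point of $V$ with index $j$. In a fixed neighborhood of $\bar p$ in $\mathbf R^n$, for all small $\mu$, $P(\cdot;\mu)$ has exactly one stationary point $x(\mu)$. It is nondegenerate with index $j$. Both $x(\mu)$ and $\lambda(\mu)$ are $C^\infty$ in $\mu$ up to $\mu=0$, and $x(\mu)=\bar p+\mu\zeta+O(\mu^2)$, where $\zeta=\dot x(0)$ satisfies*

$$\nabla c_i(\bar p)^T\zeta=\frac1{\bar\lambda_i(\bar p)}\ \ (i\in\mathcal B),\qquad H(\bar p,\bar\lambda(\bar p))\,\zeta-\sum_{i\in\mathcal I}\frac{\nabla c_i(\bar p)}{c_i(\bar p)}\in Z_{\bar p}. \tag{4.2}$$

*(c) If all critical points of $V$ are nondegenerate, the paths in (b) are finite in number and contain every stationary point near $\mathcal S$ for small $\mu$. The number of paths with index $j$ is at least the $j$th Betti number of $\mathcal S^\circ$.*

*Proof.* The multiplier $\lambda(p,y)$ maximizes the expression in braces in (3.3), while $\bar\lambda(p)$ maximizes its logarithmic part. Comparing the two and using (3.5), we get

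$$D_y\psi(p,y)\,y=y^TH(p,\lambda(p,y))y\ \ge\ y^TH(p,\bar\lambda(p))y>0\qquad(y\ne0).$$

The critical points of $\psi$ are therefore the pairs $(p,0)$ with $p$ critical for $V$, and the minimizers of $\psi$ correspond to those of $V$. Since $\psi$ is even in $y$, its Hessian at such a pair is block diagonal. One block is the Hessian of $V$. By (3.5), the other is the positive definite restriction of $H(p,\bar\lambda(p))$ to $Y_p$. Index and nullity thus agree with those of $V$.

Part (a) now follows from Lemma 2.3 and Theorems 3.1 and 3.2.

In (b), Theorem 3.3 supplies $x(\mu)$. Any barrier sequence that converges to $\bar p$ is dually bounded and has $y^k\to0$, so it eventually lies on this path. This gives uniqueness in a fixed neighborhood.

For smoothness, let $J(p,y,z)=(p,-y,z)$. Every $\nu_i$ is even and $X_{-t}(Jw)=X_t(w)$, so $\Psi(-t,Jw)=\Psi(t,w)$. Since $J$ fixes $\bar w$, local uniqueness gives $w(-t)=Jw(t)$. Hence $X_t(w(t))$ and the estimates in (3.1) are even $C^\infty$ functions of $t$. By Whitney's theorem [18], any such function is a $C^\infty$ function of $t^2$. Differentiating $\lambda_ic_i(x)=\mu$ and (1.3) at $\mu=0$ gives (4.2).

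The first claim in (c) is Theorem 3.4(b). For the second, note that $\sum_{\mathcal B}\log\bar\lambda_i\ge\sum_{\mathcal B}\log\lambda_i^\circ$, which is bounded below on $\mathcal S$. The sublevel sets of $V$ are therefore compact. By [16, Theorem 3.5], $\mathcal S^\circ$ has the homotopy type of a cell complex with one $j$-cell for each critical point of index $j$. ∎

When $\mathcal M$ is a point, that point is trivially a nondegenerate critical point of $V$ with index zero. The relations (4.2) are then equations (2.12) and (3.1) of [19]. Together with Theorem 3.3(d), this recovers Theorems 3.1–3.3 of that paper for smooth data.

For a convex program, the first sum in (4.1) is constant, and $V$ selects the analytic center of the solution set. This can fail even for a quadratic objective with linear constraints. Consider

$$\min\ (2+x_1)x_2\quad\text{subject to}\quad x_2\ge0,\quad 1+x_1\ge0,\quad 1-x_1\ge0.$$

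The solution set $[-1,1]\times\{0\}$ has its analytic center at the origin. However, $V=\log(2+x_1)-\log(1-x_1^2)$, so the central path converges to $(\sqrt3-2,\,0)$.

### 4.2. Unbounded Multiplier Sets

Now let $\mathcal M=\{x^*\}$, and write $Y$ and $\Lambda$ for $Y_{x^*}$ and $\Lambda(x^*)$.

**Corollary 4.1.** *Suppose that Assumption 2.1 holds with $\mathcal M=\{x^*\}$ and that MFCQ fails at $x^*$.*

*(a) Every dually bounded barrier sequence satisfies $\|x^k-x^*\|=\Theta(\sqrt{\mu_k})$. If $\mathcal W=\emptyset$, every limit point $\lambda$ of its multiplier estimates makes the restriction of $H(x^*,\lambda)$ to $Y$ singular.*

*(b) If every multiplier satisfies the second-order sufficient condition, as in [19], then no barrier sequence is dually bounded.*

*Proof.* Let $r$ be an abnormal multiplier. By (3.2), every $(x^*,y)\in\mathcal D$ has $y\neq0$. Part (a) follows from Theorem 3.1 and (3.5).

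Any such $y$ lies in the critical cone, and $y^TH(x^*,\lambda^\circ+\tau r)y\to-\infty$ as $\tau\to\infty$. Under the hypothesis of (b), $\mathcal D$ must therefore be empty, and Theorem 3.2 applies. ∎

The limits in (a) are *critical* multipliers in the terminology of Izmailov and Solodov [14]. Part (b) shows that one cannot drop MFCQ and keep bounded estimates unless the second-order hypothesis of [19] is weakened as well.

When $\Lambda$ is a half-line, the limit problem becomes an eigenvalue problem.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds with $\mathcal M=\{x^*\}$ and $\mathcal W=\emptyset$, and that $\Lambda$ is a half-line with direction $r$. Fix $\lambda^0\in\Lambda$, and let $H_0$ and $R$ be the restrictions to $Y$ of $H(x^*,\lambda^0)$ and $\sum_ir_i\nabla^2c_i(x^*)$. Assume that $H_0$ is positive definite and that $R$ has at least two positive eigenvalues. Let $\tau_1$ be the least $\tau>0$ for which $H_0-\tau R$ is singular, and assume that $H_0-\tau_1R$ has a one-dimensional kernel.*

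*Then, in a fixed neighborhood of $x^*$ and for all small $\mu$, $P(\cdot;\mu)$ has exactly two local minimizers. They satisfy*

$$x_\pm(\mu)=x^*\pm\sqrt\mu\,\hat y+O(\mu),\qquad \lambda_\pm(\mu)=\lambda^0+\tau_1r+O(\sqrt\mu),$$

*where $\hat y$ spans the kernel and is normalized by $\tfrac12\hat y^TR\hat y=\sum_{i\in\mathcal B}r_i/(\lambda_i^0+\tau_1r_i)$.*

*Proof.* Since $\mathcal W=\emptyset$, we have $N(x^*)=Y$ and $\delta(x^*)=\dim\Lambda=1$. The abnormal multipliers are the positive multiples of $r$. Hence the index condition holds, and $\mathcal D$ is identified with $\{y\in Y:y^TRy>0\}$. Up to a constant,

$$\psi(y)=\max_\tau\Big\{\tfrac12y^T(H_0-\tau R)y+\sum_{i\in\mathcal B}\log(\lambda_i^0+\tau r_i)\Big\}.$$

The maximizing $\tau$ is characterized by $\tfrac12y^TRy=\sum_{\mathcal B}r_i/(\lambda_i^0+\tau r_i)$. At this $\tau$,

$$\nabla\psi=(H_0-\tau R)y,\qquad \nabla^2\psi=H_0-\tau R+\frac{(Ry)(Ry)^T}{\kappa},\qquad \kappa=\sum_{i\in\mathcal B}\frac{r_i^2}{(\lambda_i^0+\tau r_i)^2}.$$

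At a critical point, $y^TH_0y=\tau\,y^TRy$. Thus $\tau>0$, and so $\tau\ge\tau_1$.

Choose a basis in which $H_0=I$ and $R=\operatorname{diag}(\theta_1,\theta_2,\dots)$, with $\theta_1=1/\tau_1$ and $\theta_l<\theta_1$ for $l>1$. If $\tau=\tau_1$, then $y=\pm\hat y$ is a multiple of the first basis vector, and $\nabla^2\psi$ is diagonal with positive entries. If $\tau>\tau_1$, the first component of $y$ vanishes, and the first diagonal entry of $\nabla^2\psi$ is $1-\tau\theta_1<0$.

Hence $\pm\hat y$ are the only critical points with positive semidefinite Hessian, and both are nondegenerate. Apply Theorems 3.3 and 3.4(a). ∎

For example, consider the region between a plane and a paraboloid that touches it:

$$\min\ x_1^2+2x_2^2+x_3\quad\text{subject to}\quad x_3\ge0,\quad x_1^2+x_2^2-x_3\ge0.$$

Here $\Lambda=\{(1+\tau,\tau):\tau\ge0\}$, and with $\lambda^0=(1,0)$ we have $H_0=\operatorname{diag}(2,4)$ and $R=2I$. The local minimizers are $(\pm\sqrt{3\mu/2},\,0,\,\mu/2)$, with multiplier estimate $(2,1)$. In particular, the condition $\mathcal D\ne\emptyset$ is strictly weaker than MFCQ.

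The two degeneracies can also occur together. Consider

$$\min\ (2+x_1)x_2^2+x_3\quad\text{subject to}\quad x_3\ge0,\quad x_2^2-x_3\ge0,\quad 1-x_1^2\ge0.$$

The solutions are the points $(x_1,0,0)$ with $|x_1|\le1$. At each of them, $\Lambda(p)$ is the half-line $\{(1+\tau,\tau,0):\tau\ge0\}$. Stationarity of $\psi$ in $y$ forces $\tau=2+x_1$, which leaves the function

$$\log\frac{(2+x_1)(3+x_1)}{1-x_1^2}.$$

Its only critical point in $(-1,1)$ is $x_1=(2\sqrt6-7)/5$. In this example, the limit is displaced from the analytic center by the curvature of $f$ normal to the solution set.

## 5. Discussion

The rank condition in Assumption 2.1(c) cannot simply be omitted. Take $f=x_2^2+x_3$ and

$$c=\big(x_3+x_1^2x_2,\ \ x_3-2x_1^2x_2,\ \ 1-x_1^2\big),$$

with $\mathcal M$ the $x_1$-axis. Every other hypothesis of Theorem 4.1 holds. The analytic center $\bar\lambda$ is $(2/3,1/3,0)$ for $x_1\ne0$, but it is $(1/2,1/2,0)$ for $x_1=0$. The function $V$ in (4.1) is then discontinuous and has no minimizer, so Theorem 4.1(a) fails.

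The restriction of Theorem 3.3(d) to isolated solutions is also necessary. In $\mathbf R^2$, take $f=c_1=1-\|x\|^2$ and $c_2=2+x_1$, so that $\mathcal S$ is the unit circle. The path of minimizers is $x(\mu)=(s,0)$, with $1-s^2=\mu+O(\mu^2)$. However, $P_{xx}(\cdot;\mu)$ is singular at $(\sqrt{1-\mu},\,0)$, which lies within $O(\mu^2)$ of $x(\mu)$. The Newton region of radius proportional to $\mu$ found in [19] therefore does not extend to curved solution sets.

We have assumed $C^\infty$ data, whereas [19] assumes only Lipschitz continuous second derivatives. For nonisolated solutions, additional derivatives are used to differentiate $\psi$ along $\mathcal M$, and we have not sought the least number that suffices.

Two cases remain outside the analysis. When $\mathcal D$ is empty, Theorem 3.2 shows that no barrier sequence has bounded multiplier estimates, but we do not determine how fast they grow. We also do not treat singular solution sets, or solution sets along which the partition $(\mathcal B,\mathcal W)$ changes.
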